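# THE INCLUSION PROBLEM FOR BOOLEAN COMBINATIONS OF PATTERN AND CO-PATTERN LANGUAGES OVER LARGE ALPHABETS IS EXPSPACE-COMPLETE

Claude

*Autonomous unpublished manuscript*

Abstract. We study inclusions between Boolean combinations of nonerasing pattern languages and co-pattern languages, with repeated variables allowed. The alphabet is assumed to be infinite or to have at least $2n$ letters, where $n$ is the total length of the patterns. Under this assumption the inclusion problem is EXPSPACE-complete, already in the form $L(p_1)\cap L(p_2)\subseteq L(q)$, and a shortest counterexample has triply exponential length in the worst case. Every fixed form of inclusion of an intersection in a union is either EXPSPACE-complete or in PSPACE, and we determine which. Over an infinite alphabet, implication between systems of word equations, with existential quantifiers in the conclusion, is also EXPSPACE-complete.

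2020 *Mathematics Subject Classification.* 68Q45, 68Q17, 68R15.
*Key words and phrases.* pattern, co-pattern, inclusion problem, maximal instance, word equation.

**1 Introduction.** A *pattern* $p$ is a string of constants and variables. Its language $L(p)$ is obtained by replacing the variables with nonempty constant strings (Angluin [1]). To learn decision trees over patterns from positive examples, Terada, Mukouchi and Sato [24] introduced the *co-pattern* $p^c$. Its language consists of the strings outside $L(p)$ that are at least as long as $p$. Comparing two trees leads to inclusions between intersections and unions of these languages.

Terada [23] studied such inclusions, with at most two members on each side, for *regular* patterns, in which no variable is repeated. Under conditions on the alphabet and the lengths, he reduced them to syntactic conditions on maximal common instances and to tests on strings of linear length.

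With repeated variables, even $L(p)\subseteq L(q)$ is undecidable (Jiang et al. [14]). This holds over every fixed finite alphabet with at least two letters [2]; see [12] for a recent account. With enough letters, however, this inclusion just says that $p$ is an instance of $q$, a condition in NP. Intersections are harder. Two patterns may have infinitely many maximal common instances. Deciding whether they have any is the satisfiability problem for word equations, which is decidable [17] and in PSPACE [20].

The present paper determines the exact cost of allowing repeated variables. Call the alphabet *large* if it is infinite, or if it is given with the input and has at least $2n$ letters, where $n$ is the total length of the input patterns. Over large alphabets we prove the following.

1. Inclusion between Boolean combinations of pattern and co-pattern languages is EXPSPACE-complete. Hardness holds for $L(p_1)\cap L(p_2)\subseteq L(q)$, and hence for decision trees of depth at most two (Theorems 3.1 and 4.1).
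2. Test strings of triply exponential length always suffice and are sometimes necessary (the same theorems).
3. Every fixed form of inclusion, including each form in [23], is either EXPSPACE-complete or in PSPACE, according to a simple criterion (Theorem 5.1).

We also obtain EXPSPACE-completeness for sentences $\forall\bar x\,(\Phi\to\exists\bar y\,\Psi)$ over an infinite alphabet, where $\Phi$ and $\Psi$ are systems of word equations (Theorem 5.2). For comparison, the positive theory of a free semigroup is decidable for countably infinite rank [25] and undecidable for finite rank at least two [7].

Several ideas come from earlier work. The contraction argument of Section 2 is that of Plandowski and Rytter [21], expressed through the attractors of Kempa and Prezza [16]. The upper bound uses locally consistent parsing [18], whose connection with attractors appears in [4]. It is related to recompression [13], to the description of solution sets in [5], and to the automata for Sturmian words in [11]. Our parsing depends on the string alone and not on an equation, so the resulting automata can be complemented. The lower bound writes a tiling into the directive sequence of an episturmian word [6]. It detects faulty tilings as in [3], and merges a union into one pattern by adapting a device of Miklau and Suciu [19].

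**2 Patterns, Co-Patterns and Maximal Instances.** Let $\Sigma$ be a finite or countably infinite set of constants, and let $X$ be an infinite set of variables. A pattern $p$ is a nonempty string over $\Sigma\cup X$, of length $l_p$. Substitutions fix constants and do not erase. We write $p\preceq q$ if $p=q\theta$ for some substitution $\theta$, and then call $p$ an *instance* of $q$. Put
$$L(p)=\{w\in\Sigma^+\mid w\preceq p\},\qquad L(p^c)=L(\chi_{l_p})\setminus L(p),$$
where $\chi_l$ consists of $l$ distinct variables. An *expression* is a Boolean combination of patterns and co-patterns, with complements taken in $\Sigma^+$.

For a set $P$ of patterns, let $L(P)=\bigcup_{p\in P}L(p)$ and $\|P\|=\sum_{p\in P}l_p$. We write $P\sqsubseteq Q$ if every member of $P$ is an instance of a member of $Q$. The set of $\preceq$-maximal common instances of $P$, up to renaming of variables, is denoted by $\mathrm{mi}\,P$. A pattern is an instance of only finitely many patterns up to renaming, so
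$$\bigcap_{p\in P}L(p)=L(\mathrm{mi}\,P).$$
For example, $\mathrm{mi}\,\{xx,ayya\}=\{a^{2j}\mid j\ge2\}$.

A *system* is a finite set of equations between patterns. Its *solutions* assign nonempty constant strings to the variables. For distinct constants $\mathsf a,\mathsf b$ we use the classical encoding (see [15])
$$\langle u_1,\dots,u_k\rangle=u_1\mathsf a u_2\cdots\mathsf a u_k\;u_1\mathsf b u_2\cdots\mathsf b u_k .$$
Its two halves differ exactly at the displayed separators. It therefore determines $u_1,\dots,u_k$, even if these contain $\mathsf a$ or $\mathsf b$.

Suppose that a string $Z$ is factorized into nonempty pieces in several ways, and let $\Gamma$ be the set of positions where a piece begins. A factor $u$ with $|u|\ge2$ is *free* if no occurrence of $u$ contains a position of $\Gamma$ after its first position. To *contract* $u$ to a symbol $c$, scan $Z$ from the left and replace by $c$ each occurrence of $u$ that overlaps none already replaced. Every occurrence of a free factor lies within one piece of each factorization. Its contraction can thus be carried out piece by piece, and it leaves pieces of length one unchanged.

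An *attractor* of a string is a set of positions such that every nonempty factor has an occurrence meeting the set. For regular patterns, the members of $\mathrm{mi}\,P$ have length at most $\|P\|$ [22]. In general the same bound holds for attractors.

**Lemma 2.1** *Let $P$ be a nonempty finite set of patterns and $r\in\mathrm{mi}\,P$. Then $r$ has an attractor of size at most $\|P\|$, and every constant of $r$ occurs in $P$.*

*Proof.* For each $p\in P$, an equality $r=p\theta_p$ factorizes $r$ into $l_p$ pieces. Let $\Gamma$ be as above, so that $|\Gamma|\le\|P\|$. Contracting a free factor to a new variable would give a shorter common instance having $r$ as an instance. Hence no factor is free.

It remains to consider single symbols. Each is either the first symbol of $r$ or the second symbol of a factor of length two, and so occurs at a position of $\Gamma$. Finally, a constant not occurring in $P$ could be replaced throughout $r$ by a new variable, contrary to maximality. ∎

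**Theorem 2.2** *Let $P\ne\emptyset$ and $Q$ be finite sets of patterns, and let $c(Q)$ be the number of distinct constants in $Q$. Suppose that $\Delta\subseteq\Sigma$ contains the constants of $P\cup Q$ and that $|\Delta|\ge\|P\|+c(Q)$. Let $T$ be the set of strings in $\Delta^+\cap\bigcap_{p\in P}L(p)$ having an attractor of size at most $\|P\|$. Then the following are equivalent:*

*(1) $T\subseteq L(Q)$, (2) $\bigcap_{p\in P}L(p)\subseteq L(Q)$, (3) $\mathrm{mi}\,P\sqsubseteq Q$.*

*Proof.* Clearly (3) implies (2), and (2) implies (1). Assume (1) and let $r\in\mathrm{mi}\,P$. By Lemma 2.1, $r$ has at most $\|P\|$ distinct symbols. We can therefore replace its variables by distinct letters of $\Delta$ occurring in neither $r$ nor $Q$. The result lies in $T$, so it equals $q\theta$ for some $q\in Q$. Turning these letters back into variables gives $r\preceq q$. ∎

**3 Inclusion Problem (1): Upper Bounds.** Write $\exp_3(x)=2^{2^{2^x}}$.

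**Theorem 3.1** *Over large alphabets, the inclusion $L(E)\subseteq L(E')$ between expressions is decidable in exponential space. If it fails, there is a counterexample of length at most $\exp_3(n^{O(1)})$.*

We prove the theorem after four lemmas.

Let $w=a_1\cdots a_l$ be a string over a linearly ordered alphabet $A$. An index $i\in[1,l-2]$ is a *cut* if $a_i>a_{i+1}\le a_{i+2}$. Splitting $w$ after each cut gives its *blocks*. Let $\lambda_w$ be the first block and $\rho_w$ the last. If there is no cut, put $\lambda_w=w$ and $\rho_w=\varepsilon$.

The other blocks are *inner*. They form a string $Dw$ over the new alphabet $A^+$, which we order lexicographically. If $e$ is the morphism that spells out each new symbol, then $w=\lambda_w\,e(Dw)\,\rho_w$. The definition gives three facts.

(P1) Cuts are never adjacent, and every block after the first has length at least two.

(P2) If $z=xuy$, the cuts of $z$ in $[|x|+1,|xu|-2]$ are exactly the shifted cuts of $u$. Hence $Du$ is a factor of $Dz$.

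(P3) A block has no cut, so it is a nondecreasing string followed by a decreasing string.

The strings $w,Dw,D^2w,\dots$ are eventually empty. The *width* of $w$ is the largest number of distinct symbols in any of them. By (P2), passing to a factor does not increase the width.

**Lemma 3.2** *Let $\Gamma$ be a set of $g$ positions of $z$. Suppose that every nonempty factor of $z$ occurs in $w$ or has an occurrence meeting $\Gamma$. Then $\mathrm{width}(z)\le\mathrm{width}(w)+4g$. In particular, a string with an attractor of size $g$ has width at most $4g$.*

*Proof.* Consider the weaker hypothesis in which $\Gamma$ is a union of $g$ intervals of at most four positions each. It bounds the number of symbols of $z$ not occurring in $w$ by $4g$. It thus suffices to show that this hypothesis passes from $(z,w)$ to $(Dz,Dw)$.

The *support* of the block between consecutive cuts $i<i'$ is $[i,i'+2]$. For an interval $[a,b]$ of $\Gamma$, the inner blocks whose supports meet it are consecutive. The cuts separating them lie in $[a-2,b]$, so by (P1) there are at most three such cuts and four such blocks. These groups of blocks are the new intervals.

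Take an occurrence of a nonempty factor $u$ in $Dz$. Let $v$ be the factor of $z$ on the union of its supports, so that $Dv=u$. If $v$ occurs in $w$, then $u$ occurs in $Dw$. Otherwise some occurrence of $v$ meets $\Gamma$. By (P2), it is the union of the supports of an occurrence of $u$, and that occurrence meets a new interval. ∎

**Lemma 3.3** *If $z=xmy$ and $|m|\le4$, then $Dz=(Dx)\,m'\,(Dy)$ for some $m'$ with $|m'|\le4$ satisfying the equations in Table 1.*

| $Dx$ | $Dy$ | Equations |
|---|---|---|
| nonempty | nonempty | $\lambda_z=\lambda_x,\quad e(m')=\rho_xm\lambda_y,\quad\rho_z=\rho_y$ |
| empty | nonempty | $\lambda_ze(m')=\lambda_x\rho_xm\lambda_y,\quad\rho_z=\rho_y$ |
| nonempty | empty | $\lambda_z=\lambda_x,\quad e(m')\rho_z=\rho_xm\lambda_y\rho_y$ |
| empty | empty | $\lambda_ze(m')\rho_z=\lambda_x\rho_xm\lambda_y\rho_y$ |

Table 1: Equations for a Concatenation

*Proof.* By (P2), the inner blocks of $x$ are the first inner blocks of $z$, and those of $y$ are the last. Let $m'$ consist of the remaining ones. The equations follow by cancellation.

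A cut of $z$ coming from neither $x$ nor $y$ lies in $[|x|-1,|xm|]$, so there are at most three such cuts. Thus $z$ has at most $|Dx|+|Dy|+5$ cuts, and $|m'|\le4$. ∎

Fix a finite alphabet $\Delta=\{1,\dots,|\Delta|\}$ and an integer $K\ge|\Delta|$. Put $[K]=\{1,\dots,K\}$, and let $W_K$ be the set of strings over $\Delta$ of width at most $K$. For $w\in W_K$, put $w_0=w$. For $t\ge1$, obtain $w_t$ from $D^tw$ by renaming its symbols $1,2,\dots$ in increasing order.

The $t$-th *record* of $w$ is $(k,\lambda,\rho,e(1),\dots,e(K))$. Here $\lambda=\lambda_{w_t}$ and $\rho=\rho_{w_t}$, the distinct inner blocks of $w_t$ are $e(1)<\dots<e(k)$, and $e(j)=\varepsilon$ for $j>k$. Since the renamings preserve order,
$$w_t=\lambda\,e(w_{t+1})\,\rho .$$

By (P3), every string in a record has the form $1^{n_1}\cdots K^{n_K}K^{n_{K+1}}\cdots1^{n_{2K}}$. A record can therefore be described by a vector of natural numbers listing $k$ and these exponents. A *code* of $w$ is any sequence of vectors describing records $0,\dots,h-1$, where $w_h=\varepsilon$. Appending or removing final zero vectors turns a code of $w$ into a code of $w$.

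We use nondeterministic finite automata that read sequences of vectors. Each pair of states carries a formula of Presburger arithmetic specifying the vectors allowed on that transition. An automaton is *small* if its states have polynomial length, its formulas are existential and of polynomial size, and it can be constructed in exponential time. These bounds refer to $K$ and the input size. Several codes of equal length are read on parallel tracks.

**Lemma 3.4** *There are small automata accepting (1) the codes of the members of $W_K$, and (2) the triples of codes of $x,y,z\in W_K$ with $z=xy$.*

*Proof.* (1) For $u\in[K]^*$, let $F(u)$ be the set of factors of length two of $0u0$. The states are the subsets of $\{0,\dots,K\}^2$. Those using only $\Delta\cup\{0\}$ are initial, and $\{00\}$ is accepting. Given a record, put $f(0)=\lambda$, $g(0)=\rho$, and $f(j)=g(j)=e(j)$ for $j\ge1$. A transition from $F$ to $F'$ requires the following.

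- The nonzero symbols in $F'$ are exactly $1,\dots,k$. The strings $e(1)<\dots<e(k)$ have length at least two, and the other $e(j)$ are empty.
- Either $k=0$, $\rho=\varepsilon$ and $\lambda$ has no cut, or, for every $ij\in F'$, the string $f(i)g(j)$ has exactly one cut, namely $|f(i)|$.
- $F$ is the set of factors of length two of the strings $f(i)g(j)$ with $ij\in F'$, after $0$ is prefixed when $i=0$ and appended when $j=0$.

A code of $w$ has the accepting run $F(w_0),\dots,F(w_h)$. Conversely, given an accepting run, define $v_h=\varepsilon$ and $v_t=\lambda e(v_{t+1})\rho$ from the $t$-th vector. Backward induction shows that the $t$-th state is $F(v_t)$. Any three consecutive positions of $v_t$ lie within at most two consecutive pieces of this product. The second condition therefore says that the pieces are the blocks of $v_t$. With the first condition, this shows that the input is a code of $v_0$.

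(2) Check each track by (1). In addition, use states $(\alpha,\beta,m)$, where $\alpha,\beta:[K]\to[K]$ and $m\in[K]^*$ with $|m|\le4$. At time $t$ such a state asserts
$$z_t=\alpha(x_t)\,m\,\beta(y_t).$$
The initial state is $(\mathrm{id},\mathrm{id},\varepsilon)$, and states with $m=\varepsilon$ are accepting. A transition to $(\alpha',\beta',m')$ requires
$$e_z(\alpha'(j))=\alpha(e_x(j))\quad(j\le k_x),\qquad e_z(\beta'(j))=\beta(e_y(j))\quad(j\le k_y),$$
where subscripts indicate tracks. It also requires the row of Table 1 selected by whether $k_x$ and $k_y$ vanish. In that row we take $e=e_z$, apply $\alpha$ to $\lambda_x,\rho_x$, and apply $\beta$ to $\lambda_y,\rho_y$.

If $z=xy$, repeated use of Lemma 3.3 gives an accepting run, in which $\alpha$ and $\beta$ translate the names of symbols into their names in $z_t$. Conversely, the assertion holds at the end of an accepting run, where all strings are empty. If it holds at time $t+1$, then
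$$z_t=\lambda_z\,\alpha(e_x(x_{t+1}))\,e_z(m')\,\beta(e_y(y_{t+1}))\,\rho_z=\alpha(x_t)\,m\,\beta(y_t).$$
At time $0$ this gives $z=xy$.

It remains to bound the formulas. Once the two states are fixed, each string in these conditions is a product of $O(K)$ powers of known symbols. The statement that its $i$-th symbol is $c$ is a Boolean combination of inequalities between $i$ and partial sums of exponents. Conditions on equality, cuts and factors of length two are thus Boolean combinations of formulas with one quantifier over positions. The comparison $e(j)<e(j+1)$ also needs an outer existential quantifier, for the length of the common prefix.

The quantified position $i$ occurs only in inequalities that can be written as $i\le\xi$ or their negations. Its quantifier can therefore be replaced by a disjunction or conjunction over all the values $\xi$ and $\xi+1$. The resulting formulas are existential and of polynomial size. ∎

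**Lemma 3.5** *Let $\Theta$ be a system with constants in $\Delta$, containing the variable $z$. Some small automaton accepts exactly the codes of those $w$ for which $\Theta$ has a solution with $z=w$ and with the values of all sides in $W_K$.*

*Proof.* Use a track for each symbol of $\Theta$ and each nonempty prefix of a side, identifying the tracks of the two sides of an equation. All intended values are factors of sides, so they lie in $W_K$. Check the codes and concatenations by a product of automata from Lemma 3.4. The first records show whether the constants have their values and the variables are nonempty.

In each transition formula, quantify existentially over all tracks except that of $z$. The other tracks may need longer codes. We therefore also declare a state accepting if zero vectors lead from it to an accepting state. These states can be found in exponential time. ∎

*Proof of Theorem 3.1.* Let $R$ consist of $\chi_1$, the patterns $p$ underlying $E$ and $E'$, and the corresponding $\chi_{l_p}$. Membership of $w$ in either expression is determined by $\{p\in R\mid w\in L(p)\}$. Enumerate the sets $P\subseteq R$ that contain $\chi_1$ and make $E$ true and $E'$ false. For each of them we seek a string in
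$$\bigcap_{p\in P}L(p)\setminus L(Q),\qquad Q=R\setminus P.$$
Keep in $P$ only the longest of its patterns $\chi_l$. Then $\|P\|+c(Q)\le2n$. Choose $\Delta$ with $2n$ letters, including all constants. By Theorem 2.2 and Lemma 3.2, it suffices to search $W_K$ with $K=8n$.

For each $p\in P\cup Q$, apply Lemma 3.5 to the equation $z=p$. We use two published facts.

- An existential Presburger formula can be converted in exponential time into an equivalent quantifier-free formula with congruences [10, Corollary 3.2].
- A satisfiable quantifier-free formula has a solution whose binary length is polynomial in the size of the formula [9].

Make all transition formulas quantifier-free and run the subset constructions of the automata in parallel. A combined state has $2^{n^{O(1)}}$ bits. The vectors leading from one given combined state to another are defined by a quantifier-free formula of size $2^{n^{O(1)}}$. Vectors with $2^{n^{O(1)}}$ bits therefore suffice. Guess such vectors one at a time, until all automata for $P$ accept and none for $Q$ does. By Savitch's theorem this gives an exponential space algorithm.

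A shortest successful run repeats no combined state, so its length $h$ is at most doubly exponential. The strings in its records have a doubly exponential length bound $M$. From $|w_t|\le M(|w_{t+1}|+2)$ we obtain $|w|\le2(M+1)^h\le\exp_3(n^{O(1)})$. ∎

**4 Inclusion Problem (2): Lower Bounds.** We now turn to the inclusion
$$L(p_1)\cap L(p_2)\subseteq L(q).$$

**Theorem 4.1** *Over large alphabets, finite or infinite, this inclusion problem is EXPSPACE-hard, even for three patterns of equal length. For every $m\ge1$ there are such patterns, of length polynomial in $m$, for which the inclusion fails and every counterexample has length at least $\exp_3(m)$.*

The proof uses three lemmas. Fix a constant $\#$ and a variable $v$. A *test* is a nonempty system of equations $v=\alpha$ whose right sides do not contain $v$. A string *triggers* the test if it is the value of $v$ in some solution.

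**Lemma 4.2** *From a system $\Phi$ containing $v$ and tests $\Psi_1,\dots,\Psi_k$, one can construct in polynomial time patterns $p_1,p_2,q$ of equal length, using five new constants, with the following properties.*

*(1) Every counterexample to the inclusion has a factor $v\theta$, where $\theta$ solves $\Phi$ and $v\theta$ triggers no test.*

*(2) If such a solution exists without the new constants, then the inclusion fails.*

*Proof.* Let the new constants be $\mathsf a,\mathsf b,\mathsf c,\mathsf d,\mathsf e$. Rename variables so that different tests share only $v$. List all their equations as $v=\alpha_1,\dots,v=\alpha_h$, and define:

- $U=v\mathsf cv\cdots\mathsf cv$, with $h$ copies of $v$;
- $C$, obtained from $\alpha_1\mathsf c\cdots\mathsf c\alpha_h$ by replacing every variable with $\#$;
- $q_i$, obtained from $\alpha_1\mathsf c\cdots\mathsf c\alpha_h$ by replacing each $\alpha_j$ not belonging to $\Psi_i$ with a new variable.

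Thus $C\in L(q_i)$ for all $i$. With new variables $x,y$, put
$$G=\#(\mathsf dC)^{k-1}\,\mathsf dU\mathsf d\,(C\mathsf d)^{k-1}\#\;\mathsf e\;\#(\mathsf dC)^{k-1}\mathsf d\#,$$
$$q'=x\,\mathsf dq_1\mathsf dq_2\cdots\mathsf dq_k\mathsf d\,y\;\mathsf e\;x\mathsf dy .$$
If $v\theta$ triggers $\Psi_i$, then $G\theta\in L(q')$. Indeed, match $q_i$ with $U\theta$ and the other $q_j$ with $C$, and take $x=\#(\mathsf dC)^{k-i}$ and $y=(C\mathsf d)^{i-1}\#$.

Conversely, suppose that $G\theta\in L(q')$ and that $v\theta$ contains no new constant. The part after the unique $\mathsf e$ shows that $x$ and $y$ together contain $k-1$ letters $\mathsf d$. The part before it has $2k$ such letters, so the value of no $q_i$ contains one. Hence the $q_i$ match $k$ consecutive fields among the $2k-1$ fields between letters $\mathsf d$. Some $q_i$ matches the middle field $U\theta$. Counting letters $\mathsf c$ shows that $v\theta$ triggers $\Psi_i$.

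To adjust lengths, add to $\Phi$ the equations $z=\#^M$ and $z_1=z^M$ in new variables. Also include every equation with its sides exchanged. Let the variables now be $z_1,\dots,z_r$ and the equations $u_j=u'_j$ for $1\le j\le r'$. Put
$$p_1=\langle G,z_1,\dots,z_r,u_1,\dots,u_{r'}\rangle,\qquad p_2=\langle G,z_1,\dots,z_r,u'_1,\dots,u'_{r'}\rangle,$$
$$q=q'\,\mathsf ay_1\mathsf ay_2\cdots\mathsf ay_{r+r'},$$
where the $y_j$ are new. Then $L(p_1)\cap L(p_2)=\{p_1\theta\mid\theta\text{ solves }\Phi\}$. If $G\theta\in L(q')$, then $p_1\theta\in L(q)$. The converse holds when $\theta$ avoids the new constants, by counting letters $\mathsf a$. This proves (1) and (2).

Finally, $l_{p_1}=l_{p_2}$ grows linearly with $M$, whereas $l_q$ does not depend on $M$. Choose a polynomially bounded $M$ with $l_q\le l_{p_1}\le M^2$, and replace $y_1$ by $l_{p_1}-l_q+1$ distinct new variables. Since $|z_1\theta|=M^2$ in every solution, the argument is unaffected. ∎

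We next construct equations all of whose solutions carry a sequence of letters. Write $u\le u'$ if $u$ is a prefix of $u'$. Let $B$ be a finite set of at least two constants, with $\#\notin B$. A *configuration* consists of nonempty strings $s$ and $Y_b$ over $\Sigma$ such that
$$sb\le Y_bs\qquad(b\in B).$$
It is *initial* if $|Y_b|\ge|s|$ for all $b$. For $d\in B$, the *step* $d$ prefixes $Y_d$ to $s$ and to every $Y_b$ with $b\ne d$. A *history* consists of an initial configuration and steps $d_0,\dots,d_{N-1}$. The successive values of $s$ are denoted by $s_0,\dots,s_N$.

**Lemma 4.3** *Steps preserve configurations, and every configuration is the end of a history. Every history has the following properties.*

*(1) The string $s_i$ is a suffix of $s_{i+1}$, and $s_id_i\le s_{i+1}$.*

*(2) Until step $b$ is taken, $|Y_b|\ge|s|$. Hence $|s_{i+1}|\ge2|s_i|$ if the letter $d_i$ has not occurred before.*

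*(3) If $i<j$ are consecutive occurrences of a letter, then $s_j=zs_i$ and $s_{j+1}=zs_j$ for some nonempty $z$. In particular, $|s_{j+1}|<2|s_j|$.*

*(4) If $d_i\ne d_{i+1}$, then $|s_{i+2}|>2|s_i|$.*

*Proof.* We have $Y_dsd\le Y_dY_ds$. For $b\ne d$ we have $Y_dsb\le Y_dY_bs\le Y_dY_bY_ds$. Thus steps preserve configurations.

In a noninitial configuration, choose a shortest $Y_d$. It is a proper prefix of $s$, and hence a prefix of every $Y_b$. The $Y_b$ are distinct, because $sb\le Y_bs$. So we can write $s=Y_dt$ and $Y_b=Y_dY'_b$ for $b\ne d$, with $t$ and $Y'_b$ nonempty.

Cancelling $Y_d$ gives $td\le Y_dt=s$ and $tb\le Y'_bs$. Since $t\le s$ and $|tb|\le|Y'_bt|$, also $tb\le Y'_bt$. The configuration therefore arises by step $d$ from one with a shorter first component. Induction gives a history.

Property (1) is immediate. Steps other than $b$ prefix the same string to $s$ and $Y_b$, which gives (2). They also preserve the equality $s=Y_bs_i$, which holds just after a step $d_i=b$. This gives (3).

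For distinct $b,c$, the inequality $|Y_b|+|Y_c|>|s|$ holds initially and is preserved by every step. Applying it to $d_i$ and $d_{i+1}$ at time $i$ gives (4). ∎

A history is *standard* if it starts with $s_0=\#$ and $Y_b=\#b$, and adjacent steps are distinct. A *border* of a string is a nonempty proper prefix that is also a suffix.

**Lemma 4.4** *In a standard history, the borders of $s_N$ are exactly $s_0,\dots,s_{N-1}$. If $s_j=zs_i$ and $s_{j'}=zs_j$ with $z$ nonempty, then $j'=j+1$, and $i<j$ are consecutive occurrences of a letter.*

*Proof.* Let $\psi_d$ be the morphism with $d\mapsto d$ and $b\mapsto db$ for $b\ne d$. Put $\hat\psi_d(u)=\psi_d(u)d$. By induction, at time $i$ we have
$$Y_b=\psi_\#\psi_{d_0}\cdots\psi_{d_{i-1}}(b),\qquad s_i=\hat\psi_\#\hat\psi_{d_0}\cdots\hat\psi_{d_{i-1}}(\varepsilon).$$
In $\hat\psi_d(u)$, the letter $d$ occurs exactly at the beginnings of the images of letters and at the end. A border begins and ends with $d$. It is therefore the image under $\hat\psi_d$ of both a proper prefix and a proper suffix of $u$. As $\hat\psi_d$ is injective, it is the image of $\varepsilon$ or of a border of $u$. The first assertion follows by induction.

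For the second, both $zs_id_i$ and $s_jd_j$ are prefixes of $s_{j'}$, so $d_i=d_j$. Since $|s_j|<|s_{j'}|<2|s_j|$, Lemma 4.3(4) gives $j'=j+1$. Comparing lengths with Lemma 4.3(3) shows that $i$ is the last occurrence of $d_j$ before $j$. ∎

*Proof of Theorem 4.1.* We reduce from the following EXPSPACE-complete problem [3, 8]. The input consists of a finite set of tiles, relations $H$ and $V$ on it, tiles $\tau_I$ and $\tau_F$, and $m\ge1$ in unary. We ask for a tiling with $2^m$ columns and any positive number of rows. Horizontal neighbours must satisfy $H$ and vertical neighbours $V$. The first row must begin with $\tau_I$, and the last must end with $\tau_F$.

Let $B$ consist of the tiles, bits $0_\ell,1_\ell$ for $1\le\ell\le m$, and markers $\rhd,\diamond,\lhd$. We write $a_\ell$ for either bit with index $\ell$. A *cell* is a string $a_1\cdots a_m\tau$ giving a column number, least significant bit first, and a tile. The *transcript* of a tiling is
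$$\rhd\diamond R_1\diamond R_2\cdots\diamond R_h\diamond\lhd,$$
where $R_j$ lists the cells of row $j$. Let $\sigma$ list each letter of $B\setminus\{\rhd\}$ once.

*The system.* Let $\Phi$ contain the equations
$$Y_bs'=s'by_b,\qquad s'=Y_by'_b\qquad(b\in B),\qquad s'=y\#.$$
Add equations, in new variables, that perform the steps $\lhd\rhd\sigma\rhd$ from the configuration $(s',(Y_b))$. If $s$ is the resulting first component, add $v=\#s$. This system has polynomial size.

By Lemma 4.3, every solution has a history with $v=\#s_N$ that ends with these prescribed steps. Since $|Y_b|<|s'|$, every letter occurs before them. Let $i_0$ be the least index such that $d_0\cdots d_{i_0}$ contains all of $B$. Let $i_1>i_0$ be the index of the first prescribed step $\lhd$.

*Reading a history.* A *position variable* $t$ in a test comes with the equations $v=\#t\bar t$ and $v=\#\hat tt$. They say that $t$ is a border of $s_N$. Table 2 defines conditions on position variables. Its auxiliary variables $y,y',y'',z$ are new at each use.

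| Condition | Equations | Meaning for $t=s_i$, $u=s_j$ |
|---|---|---|
| $b(t)$ | $v=\#tby$ | $d_i=b$ |
| $\mathrm{Same}(t,u)$ | $v=\#tyy'$, $v=\#uyy''$ | $d_i=d_j$ |
| $t<u$ | $v=\#ty\bar u$ | $i<j$ |
| $t\le u$ | $v=y\#\bar t$, $v=yy'\bar u$ | $i\le j$ |
| $\mathrm{Next}(t,u)$ | $v=\#zt\bar u$, $v=\#zuy$, $v=\#y'zu$ | $i<j\le N-2$ are consecutive occurrences of a letter |

Table 2: Conditions on a History

In every solution of $\Phi$, each meaning implies its condition when $i,j\le N-2$. This follows from Lemma 4.3 and the fact that every $s_i$ ends with $\#$. For a standard history, Lemma 4.4 shows that every position variable equals some $s_i$ and that each condition implies its meaning.

Define $\mathrm{Succ}(t,u)$ by $t<u$ together with
$$b(t_b),\qquad\mathrm{Next}(t_b,u_b),\qquad t_b\le t,\qquad u\le u_b\qquad(b\in B),$$
where $t_b,u_b$ are new position variables. In every solution, $\mathrm{Succ}(s_i,s_{i+1})$ holds for $i_0\le i\le i_1$, because each letter occurs both in $[0,i]$ and in $[i+1,N-2]$.

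For a standard history there are no other pairs. Indeed, let $\mathrm{Succ}(s_i,s_j)$ hold. No letter can occur strictly between $i$ and $j$, so $j=i+1$. Every letter occurs by time $i$, so $i\ge i_0$. The letter $\rhd$ occurs in $[j,N-2]$, so $i\le i_1$.

Call $t$ *first* if, for some $u$, we have $\mathrm{Succ}(t,u)$ and either $v=\#tt\bar u$ or $v=\#tyt\bar u$. By Lemma 4.3(1) and (2), $s_{i_0}$ is first in every solution. For a standard history it is the only first position, by Lemma 4.3(3).

*The tests.* We use three groups of tests.

(I) For each $b\ne\rhd$, two tests, one for each alternative above, say that a first position carries $b$.

(II) For each template below, a test finds an occurrence by a chain of conditions $\mathrm{Succ}$ with the indicated labels. A star imposes no label.

- Format: $\rhd\diamond\lhd$, and every pair $bc$ with $b\ne\lhd$ that is not of the form $\rhd\diamond$, $\diamond a_1$, $a_\ell a_{\ell+1}$, $a_m\tau$, $\tau a_1$, $\tau\diamond$ or $\diamond\lhd$.
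- Ends of rows: $\diamond\,{*}^{\ell-1}\,1_\ell$, and $0_\ell\,{*}^{m-\ell+1}\,\diamond$, and $1_1\cdots1_m\,{*}\,a_1$.
- Counting: $1_1\cdots1_{\ell-1}a_\ell\,{*}^m\,a'_\ell$ with $a'_\ell=a_\ell$, and $0_j\,{*}^{\ell-j-1}\,a_\ell\,{*}^m\,a'_\ell$ with $j<\ell$ and $a'_\ell\ne a_\ell$.
- Tiles: $\tau\,{*}^m\,\tau'$ with $(\tau,\tau')\notin H$, and $\rhd\,{*}^{m+1}\,\tau$ with $\tau\ne\tau_I$, and $\tau\,{*}\,\lhd$ with $\tau\ne\tau_F$.

(III) For each $(\tau,\tau')\notin V$, a test has two $\mathrm{Succ}$-chains $t_1,\dots,t_{m+1}$ and $t'_1,\dots,t'_{m+1}$. It requires $\tau(t_{m+1})$, $\tau'(t'_{m+1})$, and $\mathrm{Same}(t_\ell,t'_\ell)$ for $\ell\le m$, together with
$$\diamond(u),\quad\mathrm{Next}(u,u'),\quad\mathrm{Next}(u',u''),\quad u<t_{m+1}<u'<t'_{m+1}<u''.$$

The tests have polynomial total size.

*Correctness.* Suppose that a solution of $\Phi$ triggers no test. By (I), $d_{i_0}=\rhd$. Read the steps from $i_0$ to the next $\lhd$, which occurs by time $i_1$. By (II), they have the format of a transcript, each row has column numbers $0,\dots,2^m-1$ in order, and the horizontal and corner conditions hold. By (III), the vertical condition holds. Thus the history contains the transcript of a tiling.

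Conversely, let $\delta$ be the transcript of a tiling. The steps $\sigma\delta\rhd\sigma\rhd$ define a standard history. It gives a solution of $\Phi$ over $B\cup\{\#\}$, because $|Y_b|\ge2$ throughout and $Y_b$ is a proper prefix of $s$ once step $b$ has been taken. Here $d_{i_0}\cdots d_{i_1+1}=\delta\rhd$, and all $\mathrm{Succ}$-chains lie in this range.

The only first position carries $\rhd$, and $\delta\rhd$ contains no template. A test in (III) would exhibit incompatible tiles in the same column of consecutive rows. Hence no test is triggered.

By Lemma 4.2, the resulting inclusion fails exactly when a tiling exists. This holds over every alphabet containing the constants used. Since EXPSPACE is closed under complement, hardness follows.

*Length.* Use the tiles $(b,c,l,f)\in\{0,1\}^4$ with $c\ge l$ and $b+f\le1$. The entries are a digit, a carry, and flags for the first column and first row. The right neighbour must have the form $(*,bc,0,f)$, and the neighbour in the next row the form $(b\oplus c,*,l,*)$. Take $\tau_I=(0,1,1,1)$ and $\tau_F=(1,1,0,0)$.

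The rows then count in binary, beginning with all zeros and ending with all ones. Tilings exist, and each has at least $2^{2^m}$ rows. By Lemma 4.3(4), $|s_i|$ at least doubles during each row of a transcript. By Lemma 4.2(1), every counterexample has length at least $\exp_3(m)$. ∎

**5 Inclusion Problem (3): Classification.** Consider an inclusion
$$L(\pi_1)\cap\dots\cap L(\pi_k)\subseteq L(\pi'_1)\cup\dots\cup L(\pi'_{k'}),\qquad k,k'\ge1.$$
Its *form* specifies $k$, $k'$ and which members are co-patterns. Patterns on the left and co-patterns on the right are called *positive*. The other members are *negative*.

**Theorem 5.1** *Over large alphabets, the inclusion problem of a fixed form is EXPSPACE-complete if the form has at least two positive members and at least one negative member. Otherwise it is in PSPACE.*

*Proof.* In the first case, take $p_1,p_2,q$ of a common length $l$ from Theorem 4.1. Use $p_1$ and $p_2$, each at least once, as the patterns underlying the positive members. Use $q$ for all negative members. Every string in the left side has length at least $l$, and on such strings the co-patterns act as complements. The counterexamples are therefore exactly the strings in $(L(p_1)\cap L(p_2))\setminus L(q)$. Theorem 3.1 gives the upper bound.

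In the second case, let $l$ be the greatest length of a member. Let $P$ and $Q$ consist of the patterns underlying the positive and the negative members, and put $P'=P\cup\{\chi_l\}$. Counterexamples shorter than $2l$ can be sought exhaustively in polynomial space, up to renaming of letters absent from the input. The counterexamples of length at least $l$ form the set $\bigcap_{p\in P'}L(p)\setminus L(Q)$.

If $Q=\emptyset$, nonemptiness of this set is an instance of satisfiability for word equations, which is in PSPACE [20].

If $|P|\le1$, every $r\in\mathrm{mi}\,P'$ is shorter than $2l$. This is clear for $P=\emptyset$. Suppose that $P=\{p\}$ and that $r=p\theta$ has length at least $2l$. Then some variable has a value of length at least two. Replacing two adjacent symbols of that value by a new variable gives a strictly more general instance of $p$ of length at least $l$, contrary to maximality. By the proof of Theorem 2.2, the exhaustive search therefore finds a counterexample whenever one exists. ∎

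Among the forms with three members in [23], the EXPSPACE-complete ones are, up to order,
$$L(p)\subseteq L(q_1)\cup L(q_2^c),\qquad L(p^c)\subseteq L(q_1^c)\cup L(q_2^c),$$
$$L(p_1)\cap L(p_2)\subseteq L(q),\qquad L(p_1)\cap L(p_2^c)\subseteq L(q^c).$$

The same complexity holds when the right side is replaced by an arbitrary system.

**Theorem 5.2** *Let $\Sigma$ be infinite. Deciding whether $\forall\bar x\,(\Phi(\bar x)\to\exists\bar y\,\Psi(\bar x,\bar y))$ holds in $\Sigma^+$, for systems $\Phi$ and $\Psi$ with constants, is EXPSPACE-complete.*

*Proof.* After the variables are renamed apart, the inclusion of Theorem 4.1 reads $\forall\bar x\,(p_1=p_2\to\exists\bar y\;p_1=q)$. This gives hardness.

For the upper bound, let $\Phi$ consist of the equations $u_j=u'_j$. Put $p_1=\langle\bar x,u_1,u_2,\dots\rangle$, $p_2=\langle\bar x,u'_1,u'_2,\dots\rangle$ and $g=l_{p_1}+l_{p_2}$. Let $\Theta$ consist of $\Psi$ and the equation $z=p_1$, where $z$ is new. The sentence fails exactly when some $w\in L(p_1)\cap L(p_2)$ is not the value of $z$ in any solution of $\Theta$. Call such a $w$ a counterexample.

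Let $\Delta$ consist of all constants used and $g$ additional letters, and put $K_0=4g+|\Delta|$. Given a counterexample $w$, choose $r\in\mathrm{mi}\,\{p_1,p_2\}$ with $w\preceq r$. Replace the variables of $r$ by distinct additional letters, obtaining $w'$. Some nonerasing morphism fixes the constants of $\Theta$ and maps $w'$ to $w$. Hence $w'$ is also a counterexample. It lies in $W_{K_0}$ by Lemmas 2.1 and 3.2.

Now let $w\in W_{K_0}$, and suppose that $\Theta$ has a solution with $z=w$. Mapping all other letters into $\Delta$ gives such a solution over $\Delta$. Choose one for which the concatenation $Z$ of the values of the left sides is shortest. The left and right sides give two factorizations of $Z$. Their set $\Gamma$ of starting positions has at most $n'$ elements, where $n'$ is the total length of $\Theta$.

Every free factor of $Z$ occurs in $w$, since otherwise contracting it to a letter of $\Delta$ would give a shorter solution with $z=w$. As in Lemma 2.1, it follows that every nonempty factor of $Z$ occurs in $w$ or has an occurrence meeting $\Gamma$. By Lemma 3.2, the values of all sides lie in $W_K$, where $K=K_0+4n'$.

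Apply Lemma 3.5 with this $K$ to $z=p_1$, to $z=p_2$ and to $\Theta$. Search as in Theorem 3.1 for a code accepted by the first two automata and rejected by the third, allowing only records with $k\le K_0$. The search takes exponential space and succeeds exactly when there is a counterexample. ∎

## References

[1] D. Angluin, *Finding patterns common to a set of strings*, Journal of Computer and System Sciences, **21** (1980) 46–62.

[2] J. Bremer and D.D. Freydenberger, *Inclusion problems for patterns with a bounded number of variables*, Information and Computation, **220–221** (2012) 15–43.

[3] D. Calvanese, G. De Giacomo, M. Lenzerini, and M.Y. Vardi, *Containment of conjunctive regular path queries with inverse*, in Proceedings of KR, (2000) 176–185.

[4] A.R. Christiansen, M.B. Ettienne, T. Kociumaka, G. Navarro, and N. Prezza, *Optimal-time dictionary-compressed indexes*, arXiv:1811.12779.

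[5] L. Ciobanu, V. Diekert, and M. Elder, *Solution sets for equations over free groups are EDT0L languages*, International Journal of Algebra and Computation, **26** (2016) 843–886.

[6] X. Droubay, J. Justin, and G. Pirillo, *Episturmian words and some constructions of de Luca and Rauzy*, Theoretical Computer Science, **255** (2001) 539–553.

[7] V.G. Durnev, *Undecidability of the positive $\forall\exists^3$-theory of a free semigroup*, Siberian Mathematical Journal, **36** (1995) 917–929.

[8] P. van Emde Boas, *The convenience of tilings*, in Complexity, Logic, and Recursion Theory, Marcel Dekker, (1997) 331–363.

[9] J. von zur Gathen and M. Sieveking, *A bound on solutions of linear integer equalities and inequalities*, Proceedings of the American Mathematical Society, **72** (1978) 155–158.

[10] C. Haase, S.N. Krishna, K. Madnani, O.S. Mishra, and G. Zetzsche, *An efficient quantifier elimination procedure for Presburger arithmetic*, in Proceedings of ICALP, (2024); arXiv:2405.01183.

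[11] P. Hieronymi, D. Ma, R. Oei, L. Schaeffer, C. Schulz, and J. Shallit, *Decidability for Sturmian words*, arXiv:2102.08207.

[12] K. Jansen, D. Nowotka, L. Pirotton, C. Wambsganz, and M. Wiedenhöft, *An analysis of decision problems for relational pattern languages under various constraints*, arXiv:2610.07119.

[13] A. Jeż, *Recompression: a simple and powerful technique for word equations*, Journal of the ACM, **63** (2016) Article 4.

[14] T. Jiang, A. Salomaa, K. Salomaa, and S. Yu, *Decision problems for patterns*, Journal of Computer and System Sciences, **50** (1995) 53–63.

[15] J. Karhumäki, F. Mignosi, and W. Plandowski, *The expressibility of languages and relations by word equations*, Journal of the ACM, **47** (2000) 483–505.

[16] D. Kempa and N. Prezza, *At the roots of dictionary compression: string attractors*, in Proceedings of STOC, (2018) 827–840.

[17] G.S. Makanin, *The problem of solvability of equations in a free semigroup*, Matematicheskii Sbornik, **103** (1977) 147–236.

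[18] K. Mehlhorn, R. Sundar, and C. Uhrig, *Maintaining dynamic sequences under equality tests in polylogarithmic time*, Algorithmica, **17** (1997) 183–198.

[19] G. Miklau and D. Suciu, *Containment and equivalence for a fragment of XPath*, Journal of the ACM, **51** (2004) 2–45.

[20] W. Plandowski, *Satisfiability of word equations with constants is in PSPACE*, Journal of the ACM, **51** (2004) 483–496.

[21] W. Plandowski and W. Rytter, *Application of Lempel-Ziv encodings to the solution of word equations*, in Proceedings of ICALP, (1998) 731–742.

[22] M. Sato and Y. Mukouchi, *Learning of languages generated by patterns from positive examples*, Scientiae Mathematicae Japonicae, **8** (2003) 479–485.

[23] M. Terada, *Inclusion problems of languages generated by regular patterns and co-regular patterns*, revised December 2004.

[24] M. Terada, Y. Mukouchi, and M. Sato, *Inductive inference of decision trees over patterns from positive example*, IEICE Transactions on Information and Systems, **J83-D-I** (2000) 60–67.

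[25] Yu.M. Vazhenin and B.V. Rozenblat, *Decidability of the positive theory of a free countably generated semigroup*, Mathematics of the USSR-Sbornik, **44** (1983) 109–116.
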